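# Adaptive Confidence Bands for Graphons with Unknown Labels: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider one network with $n$ nodes and average degree of order $\lambda\ge n^{\theta}$, $\theta>0$, sampled with a known sparsity factor from a graphon whose degree function has slope bounded below. The latent labels are not observed. We determine, up to logarithmic factors, how narrow a confidence band can be at a regular graphon if it must keep its coverage over a rougher class. A band that is honest for Hölder exponent $\alpha$ can attain the estimation rate of exponent $\beta\in(\alpha,1]$ if and only if $\beta\le 2\alpha/(1+2\alpha)$. This range is nonempty when $\alpha<1/2$, whereas with observed labels it is always empty. A semidefinite program covers the range $\beta\le 3\alpha/(2+2\alpha)$. For dense networks, under the partite planted clique conjecture, no polynomial-time band covers more, although point estimation has no such barrier. For piecewise Lipschitz graphons with pieces of length at least $\lambda^{-\omega}$, honest bands can shrink polynomially at Lipschitz graphons if and only if $\omega<1$. In polynomial time, for dense networks and under the same conjecture, the threshold is $\omega<3/4$.**

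***Index Terms*—adaptive inference, canonical graphon, confidence bands, network analysis, planted clique.**

## I. Introduction

A graphon describes an exchangeable network through the connection probability of two nodes with given latent labels. When its degree function is strictly increasing, it has a canonical form [1], [2], and one can ask for a confidence band for that function.

Su, Hannig and Lee [3] constructed block-wise fiducial intervals for the canonical graphon and proved their asymptotic validity when the labels are known. They left unknown labels and simultaneous coverage open. Their theory also depends on regularity that a user does not know. The number of blocks must exceed $n^{1/(1+\alpha)}$ in order, where $\alpha\le1$ is the Hölder exponent, and the pieces of a piecewise Lipschitz graphon must not be too small. This raises a basic question. Can a band read the regularity from the network, so that it is narrow at a regular graphon and still valid at a rough one?

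In nonparametric regression the answer is no. A narrow spike cannot be ruled out, so an honest band has its worst-case width even at a linear function [4], [5]. The same holds for a graphon with observed labels.

We show that unknown labels change the answer. With average degree of order $\lambda$, a node can be located only to within about $\lambda^{-1/2}$, and this limits estimation. A spike narrower than $\lambda^{-1/2}$ is a small community hidden among nodes of similar degree. Its presence can sometimes be tested at heights far below the estimation error. Adaptation then becomes possible, but it requires solving a planted submatrix problem.

The table gives the resulting widths at a Lipschitz graphon, up to logarithmic factors, for $\lambda\ge n^\theta$.

| Band is honest over | Optimal width | Polynomial-time width |
|---|---|---|
| Hölder, $1/2\le\alpha\le1$ | $\lambda^{-\alpha/2}$ | $\lambda^{-\alpha/2}$ |
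| Hölder, $\alpha<1/2$ | $\lambda^{-\alpha/(1+2\alpha)}$ | $\lambda^{-3\alpha/(4+4\alpha)}$ |
| Pieces of length $\ge\lambda^{-\omega}$, $\omega<1/2$ | $\lambda^{-1/2}$ | $\lambda^{-1/2}$ |
| Pieces of length $\ge\lambda^{-\omega}$, $\omega>1/2$ | $1\wedge\lambda^{(\omega-1)/2}$ | $1\wedge\lambda^{\omega-3/4}$ |

The middle column is unconditional, and the last column is attained by explicit algorithms. Where the two differ, we prove that the exponents in the last column are optimal for dense networks under the partite planted clique conjecture. For sparse networks we give low-degree evidence.

Earlier work on graphons addresses other targets. Degree sorting is studied as an estimation method in [2], [6], [7]. Mean squared error rates are obtained in [8], [9], and low-degree barriers for that loss in [10]. Inference is available for subgraph densities [11], [12], the degree distribution [13] and edge probabilities [14]. We know of no earlier result on adaptive bands for the canonical graphon.

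Several of our tools come from elsewhere. The link between adaptive bands and testing is developed in [4], [15], and a bounded window of adaptation is familiar for $L_2$ confidence balls [16]. Scanning submatrices is standard [17]. The passage from planted clique to a signed submatrix adapts the Gaussianization and rotation techniques of [18]–[20]. The new steps are a convex certificate that turns degree sorting into an honest band, and an embedding of the signed submatrix problem into canonical graphons.

Section II fixes the model, Section III constructs the bands, and Section IV states the results. Section V lists limitations, and all proofs are in Section VI.

## II. Canonical Graphons and Honest Bands

Let $g:[0,1]^2\to[0,1]$ be symmetric and measurable. We observe only the adjacency matrix $A$, generated by
$$U_i\overset{iid}{\sim}\text{Uniform}(0,1),\qquad A_{ij}\mid U\overset{ind}{\sim}\text{Bernoulli}(\rho\, g(U_i,U_j)),\quad i<j .$$
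The factor $\rho\in(0,1]$ is known, and $\lambda=n\rho\ge\log n$. The dense model of [3] is $\rho=1$. Fix $\kappa\in(0,1/8]$, $R\ge1$ and $\gamma\in(0,1/2)$. Every graphon below is canonical in the sense that $d(u)=\int_0^1g(u,v)\,dv$ satisfies
$$d(u')-d(u)\ge\kappa(u'-u),\qquad u<u'. \tag{1}$$

**Definition 1.** For $0<\alpha\le1$, the class $\mathcal H_\alpha$ consists of the graphons satisfying (1) and
$$|g(u,v)-g(u',v')|\le R\big(|u-u'|^\alpha+|v-v'|^\alpha\big).\tag{2}$$
The class $\mathcal P_w$ consists of the graphons satisfying (1) for which $[0,1]$ can be partitioned into intervals of length at least $w$ so that (2) holds with $\alpha=1$ on every product of two intervals.

Thus $\mathcal H_\beta\subset\mathcal H_\alpha$ for $\beta\ge\alpha$, and $\mathcal H_1\subset\mathcal P_w$.

**Definition 2.** A band $\mathcal C$ assigns a data-dependent interval $\mathcal C(u,v)$ to each point. Its width $|\mathcal C|$ is the supremum of their lengths. It is *honest* over $\mathcal G$ if, for every $g\in\mathcal G$,
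$$\mathbb P_g\{g(u,v)\in\mathcal C(u,v)\text{ for all }u,v\}\ge1-\gamma .$$
For $\mathcal G'\subset\mathcal G$, put
$$W(\mathcal G,\mathcal G')=\inf_{\mathcal C\text{ honest over }\mathcal G}\ \sup_{g\in\mathcal G'}\mathbb E_g|\mathcal C| .$$

A band is *polynomial-time* if a randomized algorithm returns $\mathcal C(u,v)$ at a given point in time polynomial in $n$. We allow real arithmetic and sampling from explicit univariate densities; see [18] on discretization.

Our bands need only the following consequence of regularity.

**Definition 3.** A graphon is *$(w,\xi)$-resolved* if for every $(u,v)$ there are open intervals $I,I'\subset(0,1)$ of length $w$, whose closures contain $u$ and $v$ respectively, such that $|g-g(u,v)|\le\xi$ on $I\times I'$.

A member of $\mathcal H_\alpha$ is $(w,2Rw^\alpha)$-resolved for every $w\le1$. A member of $\mathcal P_{w_0}$ is $(w,2Rw)$-resolved for every $w\le w_0$.

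## III. Methodology

### A. Sorting

Let $C_0$ be a sufficiently large absolute constant, and put
$$\Delta=C_0\kappa^{-1}\sqrt{\log n/\lambda}.$$
If $\Delta>1/10$, we report $[0,1]$ everywhere. Assume from now on that $\Delta\le1/10$.

Take disjoint node sets $V_1,V_2,V_3$ of size $m=\lfloor n/3\rfloor$. Within each of $V_1$ and $V_2$, rank the nodes in increasing order of their number of neighbors in $V_3$, breaking ties by index. Let $\hat U_i$ be the rank of node $i$ divided by $m$.

For $x,y$ in the grid $\Gamma=\{0,\Delta,2\Delta,\dots\}\cap[0,1]$, define the windows
$$S_x=\{i\in V_1:|\hat U_i-x|\le3\Delta\},\qquad S_y'=\{j\in V_2:|\hat U_j-y|\le3\Delta\}.$$
Let $Z^{xy}=(A_{ij}/\rho)$ and $P^{xy}=(g(U_i,U_j))$, both indexed by $S_x\times S'_y$. Let $\bar z^{xy}$ be the mean entry of $Z^{xy}$. Our point estimator is $\hat g(u,v)=\bar z^{xy}$, where $x,y$ are the grid points nearest to $u,v$.

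### B. Certificates

Suppose $\Delta^2\le w\le\Delta$. Features of width $w$ are then finer than a window. Put $k=\lceil mw/4\rceil$. For a matrix $E$, let $\|E\|_{(1)}$ be the largest absolute mean of a $k\times k$ submatrix, and let $\|E\|_{(2)}=\|E\|_{\rm op}/k$. Note that $\|E\|_{(1)}\le\|E\|_{(2)}$. Set
$$\eta_0=\Delta,\qquad\eta_1=\Delta/\sqrt w,\qquad\eta_2=\Delta^{3/2}/w .$$
For $j=1,2$, define
$$t_j^{xy}=\min_\Theta\Big\{\max_{i,i'}|\Theta_{ii'}-\bar z^{xy}|\ :\ \|Z^{xy}-\Theta\|_{(j)}\le\eta_j\Big\}.\tag{3}$$
This is the smallest entrywise variation that explains the window up to noise. For $j=2$ it is a semidefinite program, and an upper approximation within $\Delta$ would serve equally well.

### C. The bands

For $j=1,2$, with $x,y$ the grid points nearest to $u,v$, put
$$\mathcal C_j(u,v)=\bar z^{xy}\pm\big(t_j^{xy}+2\eta_j+\xi\big).$$
For $w=10\Delta$ no certificate is needed, and we put
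$$\mathcal C_0(u,v)=\big[\min\bar z^{xy}-\Delta-\xi,\ \max\bar z^{xy}+\Delta+\xi\big],$$
where the extrema are over grid points with $|x-u|\le6\Delta$ and $|y-v|\le6\Delta$. All intervals are intersected with $[0,1]$. The bands $\mathcal C_0$ and $\mathcal C_2$ are polynomial-time.

## IV. Theoretical Results

Constants $c,C>0$ and the meaning of "large $n$" may depend on fixed parameters such as $\kappa,R,\gamma$ and the exponents, but not on $\rho$ or $g$.

### A. Coverage and local width

**Lemma 1.** Under (1), for large $n$, the following hold together with probability at least $1-1/n$.

(a) $|\hat U_i-U_i|\le\Delta$ for all $i\in V_1\cup V_2$.

(b) For all $x,y\in\Gamma$, the mean entry of $Z^{xy}-P^{xy}$ is at most $\Delta$ in absolute value.

(c) For a given $w\in[\Delta^2,\Delta]$, every interval of length $w$ in $[0,1]$ contains at least $k$ labels from each of $V_1$ and $V_2$. Also $\|Z^{xy}-P^{xy}\|_{(j)}\le\eta_j$ for $j=1,2$ and all $x,y\in\Gamma$.

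Let $\operatorname{osc}_g(u,v)$ be the oscillation of $g$ over the points within $10\Delta$ of $(u,v)$ in each coordinate.

**Theorem 1.** Let $j=0$ and $w=10\Delta$, or let $j\in\{1,2\}$ and $\Delta^2\le w\le\Delta$. Suppose $g$ satisfies (1) and is $(w,\xi)$-resolved. For large $n$, with probability at least $1-1/n$, simultaneously for all $(u,v)$,
$$g(u,v)\in\mathcal C_j(u,v),\qquad \text{length of }\mathcal C_j(u,v)\le2\operatorname{osc}_g(u,v)+2\xi+6\eta_j,$$
and $|\hat g(u,v)-g(u,v)|\le\operatorname{osc}_g(u,v)+\Delta$.

Coverage holds on the boundary of the square and across jumps. A jump enters the length bound only within distance $10\Delta$ of it.

### B. Optimal widths

Define
$$\beta_*(\alpha)=\max\Big\{\alpha,\frac{2\alpha}{1+2\alpha}\Big\},\qquad\beta_P(\alpha)=\max\Big\{\alpha,\frac{3\alpha}{2+2\alpha}\Big\}.$$
These satisfy $\alpha<\beta_P<\beta_*$ when $\alpha<1/2$. Both equal $\alpha$ when $\alpha\ge1/2$.

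**Theorem 2.** Let $0<\alpha\le\beta\le1$, let $\log n\le\lambda\le n$, and let $n$ be large.

(i) The minimax risk $\inf_{\tilde g}\sup_{g\in\mathcal H_\beta}\mathbb E_g\|\tilde g-g\|_\infty$ lies between $c\lambda^{-\beta/2}(\log n)^{-6}$ and $C(\log n/\lambda)^{\beta/2}$. The upper bound is attained by $\hat g$, truncated to $[0,1]$, for all $\beta$ at once.

(ii) With $e=\min\{\beta,\beta_*(\alpha)\}$,
$$c\,\lambda^{-e/2}(\log n)^{-6}\le W(\mathcal H_\alpha,\mathcal H_\beta)\le C(\log n/\lambda)^{e/2}.$$

(iii) A polynomial-time band, honest over $\mathcal H_\alpha$, attains this upper bound with $e=\min\{\beta,\beta_P(\alpha)\}$.

The bands in (ii) and (iii) do not depend on $\beta$.

Suppose $\lambda\ge n^\theta$ for a fixed $\theta>0$. Comparing (i) with (ii), a band honest over $\mathcal H_\alpha$ can match the estimation rate of $\mathcal H_\beta$, up to logarithms, exactly when $\beta\le\beta_*(\alpha)$. No self-similarity condition is imposed, and no graphon is removed from the class.

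*Remark.* If the labels are observed, the argument of [4] applies. A bump of width $w$, height $w^\alpha$ and zero marginals has Kullback–Leibler cost of order $n\lambda w^{2+2\alpha}$. It forces width $c(n\lambda)^{-\alpha/(2+2\alpha)}$ even at a linear graphon, while $\mathcal H_\beta$ is estimable at rate $(\log n/(n\lambda))^{\beta/(2+2\beta)}$. So adaptation fails for every $\beta>\alpha$. Hiding the labels does not shorten any band. It slows estimation more than it slows the detection of spikes.

For the piecewise class, define $e_*(\omega)=e_P(\omega)=1$ when $\omega<1/2$. When $\omega>1/2$, define
$$e_*(\omega)=(1-\omega)_+,\qquad e_P(\omega)=(3/2-2\omega)_+ .$$

**Theorem 3.** Fix $\theta>0$ and $\omega>0$ with $\omega\ne1/2$. Let $\lambda\ge n^\theta$ and $w=\lambda^{-\omega}$. For large $n$,
$$c\,\lambda^{-e_*(\omega)/2}(\log n)^{-6}\le W(\mathcal P_w,\mathcal H_1)\le C\lambda^{-e_*(\omega)/2}\log n .$$
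A polynomial-time band, honest over $\mathcal P_w$, attains the upper bound with $e_P$ in place of $e_*$.

### C. The computational barrier

We use the following conjecture of Brennan and Bresler [20].

**Partite planted clique conjecture.** Let $Kr$ vertices be split into $K$ known parts of size $r$. Under the null, all edges are independent with probability $1/2$. Under the alternative, one uniformly chosen vertex from each part is in addition joined into a clique. If $K,r\to\infty$ with $K\le r^{1-c}$ for a fixed $c>0$, then the two error probabilities of any randomized polynomial-time test sum to at least $1-o(1)$.

We also need the *signed submatrix model* $\mathbb S_\delta$, with parameters $N$ and $\varepsilon$. The entries of $\sigma,\tau\in\{0,\pm1\}^N$ are i.i.d. and equal each of $\pm1$ with probability $\varepsilon/2$. Given them, one observes independent entries
$$H_{ij}\sim\text{Bernoulli}\big(\rho(1+\delta\sigma_i\tau_j)/2\big),\qquad i,j\le N .$$
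Finally, let $g_0(u,v)=(3+u+v)/8$.

**Theorem 4.** Let $\lambda\ge n^\theta$. Let $(\mathcal G,e)$ be either $(\mathcal H_\alpha,\beta_P(\alpha))$ with $\alpha<1/2$, or $(\mathcal P_{\lambda^{-\omega}},e_P(\omega))$ with $\omega>1/2$. Let $\mathcal C$ be a polynomial-time band that is honest over $\mathcal G$, and fix $\zeta>0$.

(i) If $\rho=1$ and the partite planted clique conjecture holds, then $\mathbb E_{g_0}|\mathcal C|\ge n^{-e/2-\zeta}$ for large $n$.

(ii) For general $\rho$, suppose $\mathbb E_{g_0}|\mathcal C|\le\lambda^{-e/2-\zeta}$ for large $n$. Then some sequence of problems $\mathbb S_0$ versus $\mathbb S_\delta$ has a polynomial-time test with error sum at most $2\gamma+o(1)$, although the projection of its likelihood ratio onto polynomials of degree at most $\lambda^c$ has $L_2(\mathbb S_0)$ norm $1+o(1)$.

Part (ii) is evidence of hardness in the sense of [21]. It is not a lower bound for all algorithms.

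For example, take $\rho=1$ and $\alpha=1/4$. The worst-case width is $n^{-1/8}$. At a Lipschitz graphon the optimal width is $n^{-1/6}$, and the conjecture limits polynomial-time bands to $n^{-3/20}$, all up to factors $n^{o(1)}$.

## V. Concluding Remarks

With unknown labels, a band can adapt to the regularity of a canonical graphon over a range that we have identified exactly. For dense networks, under the stated conjecture, part of that range is out of computational reach. The barrier concerns only uncertainty quantification, since $\hat g$ is nearly minimax for every $\beta\le1$.

The bands require $\rho$, $\kappa$ and the parameters of the class over which coverage is claimed. Their constants are conservative, and we have not studied them numerically. We have not determined the logarithmic factors, the critical case $\omega=1/2$, or the behavior for smoothness above one. A planted clique reduction for sparse networks also remains open.

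## VI. Technical Details

### A. Proof of Lemma 1

Write $L=\log n/\lambda$, so that $L\le1$ and $\sqrt L=\kappa\Delta/C_0$. In this proof $c$ and $C$ are absolute. Taking $C_0$ large makes the total failure probability at most $1/n$.

(a) Given $U_i$, the number $D_i$ of neighbors of $i$ in $V_3$ is Binomial$(m,\rho d(U_i))$. By Bernstein's inequality,
$$|D_i/(m\rho)-d(U_i)|\le C\sqrt L\le\kappa\Delta/8\quad\text{for all }i .$$
By (1), $U_{i'}>U_i+\Delta/4$ then implies $D_{i'}>D_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of the labels in $V_1$ and $V_2$ are within $\Delta/4$ of the uniform one. Hence $|\hat U_i-U_i|\le\Delta/2$.

(b) Condition on all labels and all edges incident to $V_3$. The windows are now fixed, and each has between $2m\Delta$ and $7m\Delta$ nodes. The entries of $Z^{xy}-P^{xy}$ are independent and centered, and both their sizes and their variances are at most $1/\rho$. So for $t\le1$, a mean of $s$ entries exceeds $t$ in absolute value with probability at most
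$$2\exp(-3\rho st^2/8).\tag{4}$$
For $s\ge4m^2\Delta^2$ and $t=\Delta$, we have $\rho st^2\ge cC_0^4\log n$. A union bound over at most $n^2$ grid pairs proves (b).

(c) Every interval of length $w$ contains one of the intervals $(lw/2,(l+1)w/2)$, $l=0,1,\dots$. Each of these contains fewer than $mw/4$ labels from a given $V_s$ with probability at most $e^{-mw/16}$. Since $mw\ge cC_0^2\log n$, a union bound gives the first claim.

Now condition as in (b). For $s=k^2$ and $t=\eta_1\le1$, we have $\rho st^2\ge cC_0^2k\log n$. So (4) survives a union bound over at most $n^{2k}$ submatrices, which proves the bound for $j=1$.

The matrix Bernstein inequality [22] gives, with probability at least $1-n^{-4}$ for each grid pair,
$$\|Z^{xy}-P^{xy}\|_{\rm op}\le C\big(\sqrt{m\Delta\log n/\rho}+\log n/\rho\big).$$
Dividing by $k\ge mw/4$ gives at most $C(\sqrt{\Delta L}+L)/w\le\eta_2$. ∎

### B. Proof of Theorem 1

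Work on the event of Lemma 1. The labels in $S_x$ are within $4\Delta$ of $x$, and likewise for $S_y'$. Together with Lemma 1(b), this gives the bound for $\hat g$. Fix $(u,v)$ and take $I,I'$ from Definition 3.

Let $j\in\{1,2\}$, and drop the superscript $xy$. The matrix $P$ is feasible in (3), so $t_j\le\operatorname{osc}_g(u,v)+\Delta$. Since $\Delta\le\eta_j$, the length bound follows.

For coverage, choose $k$ nodes of $V_1$ with labels in $I$ and $k$ nodes of $V_2$ with labels in $I'$. Their labels are within $2\Delta$ of $x$ and $y$ respectively, so they belong to the windows. Let $\Theta$ attain (3). Then $\|P-\Theta\|_{(1)}\le\|P-\Theta\|_{(j)}\le2\eta_j$. On the chosen submatrix:

- the mean of $P$ is within $\xi$ of $g(u,v)$;
- the means of $P$ and $\Theta$ differ by at most $2\eta_j$;
- the mean of $\Theta$ is within $t_j$ of $\bar z$.

Hence $g(u,v)\in\mathcal C_j(u,v)$.

For $j=0$, let $x,y$ be the grid points nearest to the midpoints of $I,I'$. They are within $6\Delta$ of $u,v$. The labels of $S_x$ lie in $I$ and those of $S'_y$ lie in $I'$, so $|\bar z^{xy}-g(u,v)|\le\xi+\Delta$. This gives coverage. Every window used by $\mathcal C_0(u,v)$ has labels within $10\Delta$ of $u$ or $v$, so the length is at most $\operatorname{osc}_g(u,v)+4\Delta+2\xi$. ∎

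### C. Embedding the signed submatrix model

Fix an integer $M\ge1$ and put $\ell=16M^4$. There are disjoint nonempty sets $J_+,J_-\subset\{0,\dots,\ell-1\}$ with
$$\sum_{j\in J_+}j^l=\sum_{j\in J_-}j^l,\qquad l=0,\dots,M-1,\tag{5}$$
where $0^0=1$. This is the classical pigeonhole solution of the Prouhet–Tarry–Escott problem. The $2^\ell$ subsets produce at most $\ell^{2M^2}<2^\ell$ vectors of power sums, so two of them agree, and we remove their intersection. Write $q=|J_+|=|J_-|$.

Let $p=1/(48\sqrt\lambda)$, and suppose $\ell w\le p$. Let $T$ be either the tent $2\min(t,1-t)_+$ or the indicator of $[0,1)$. With $x_1=1/3$ and $x_2=2/3$, put
$$\varphi_s(u)=\sum_{j\in J_+}T\Big(\frac{u-x_s}{w}-j\Big)-\sum_{j\in J_-}T\Big(\frac{u-x_s}{w}-j\Big),\qquad s=1,2 .$$
For $|\delta|\le1$, put
$$f(u,v)=\varphi_1(u)\varphi_2(v)+\varphi_2(u)\varphi_1(v),\qquad g_\delta=g_0+\delta f/4 .$$

Since $\int\varphi_s=0$, the graphon $g_\delta$ has the same degree function as $g_0$, with slope $1/8$. With the indicator, $g_\delta\in\mathcal P_w$. With the tent, $|\varphi_s(u)-\varphi_s(u')|\le2(|u-u'|/w)^\alpha$, so $g_\delta\in\mathcal H_\alpha$ whenever $|\delta|\le w^\alpha$. In both cases there is a point $z_0$ with $f(z_0)=1$.

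**Lemma 2.** Let $N=\lceil2pn\rceil$ and $\varepsilon=2qw/p$. There is a randomized map $\Psi$ from $N\times N$ matrices to graphs, not depending on $\delta$, such that for all $|\delta|\le1$,
$$\operatorname{TV}\big(\Psi(\mathbb S_\delta),\mathbb P_{g_\delta}\big)\le n\big(\ell w\sqrt{2\lambda}\big)^M+2e^{-pn/3}.$$
For fixed $M$, the map runs in polynomial time.

*Proof.* **Step 1: separating location from interaction.** Let $a(u)=1/4+u/2$. Given the labels, draw independently
$$B_{ij}\sim\text{Bernoulli}(\rho a(U_i))\ \ (i\ne j),\qquad Y_{ij}\sim\text{Bernoulli}\big(\rho(1+\delta f(U_i,U_j))/2\big)\ \ (i<j).$$
For each pair independently, set $A_{ij}$ equal to $B_{ij}$, $B_{ji}$ or $Y_{ij}$ with probabilities $1/4$, $1/4$ and $1/2$. Then $A$ has law $\mathbb P_{g_\delta}$.

Thus the graph is a randomized function of the i.i.d. triples $(B_i,\varphi_1(U_i),\varphi_2(U_i))$, where $B_i$ is the $i$th row of $B$. Let $Q_u$ be the law of $B_i$ given $U_i=u$.

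**Step 2: rows do not reveal signs.** Call $[x_s+jw,x_s+(j+1)w)$, $j\in J_+\cup J_-$, the cells of class $s$. A label falls in them with probability $2qw$. Given this, $U_i=x_s+w(j+t)$, where $t$ is uniform on $[0,1)$, $\sigma$ is an independent fair sign, and $j$ is uniform on $J_\sigma$. Moreover $\varphi_s(U_i)=\sigma T(t)$. Given $(t,\sigma)$, the row has law
$$Q_{s,t,\sigma}=q^{-1}\sum_{j\in J_\sigma}Q_{x_s+w(j+t)} .$$

Put $x=x_s+wt$ and $p_0=\rho a(x)$. Then
$$\frac{dQ_{x+z}}{dQ_x}=\prod_{j\ne i}\Big(1+\frac{\rho z}{2}\,\frac{B_{ij}-p_0}{p_0(1-p_0)}\Big)=\sum_l z^l\Lambda_l .$$
Since $p_0(1-p_0)\ge3\rho/16$, the coefficients satisfy
$$\|\Lambda_l\|_{L_2(Q_x)}^2=\binom{n-1}{l}\Big(\frac{\rho^2}{4p_0(1-p_0)}\Big)^l\le(2\lambda)^l .$$
By (5), the terms with $l<M$ cancel in $Q_{s,t,+}-Q_{s,t,-}$. Also $\ell w\sqrt{2\lambda}<1/2$. Hence
$$\operatorname{TV}(Q_{s,t,+},Q_{s,t,-})\le\frac12\sum_{l\ge M}(\ell w\sqrt{2\lambda})^l\le(\ell w\sqrt{2\lambda})^M .$$
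Replace both laws by their average $Q_{s,t}$. Over all nodes, this costs at most $n(\ell w\sqrt{2\lambda})^M$ in total variation.

**Step 3: ordinary nodes imitate nodes in the cells.** We claim that for $x\in[x_s,x_s+p]$ and $0\le y\le4p$,
$$Q_{x+y}+Q_{x-y}\ge Q_x\quad\text{pointwise}.\tag{6}$$
Consider a row with $b$ ones. If $b>\lambda$, its probability under $Q_u$ increases with $u$, and (6) is immediate. If $b\le\lambda$, write $a=a(x)$. Then
$$\frac{Q_{x+y}Q_{x-y}}{Q_x^2}=\Big(1-\frac{y^2}{4a^2}\Big)^b\Big(1-\frac{\rho^2y^2}{4(1-\rho a)^2}\Big)^{n-1-b}\ge1-8\lambda y^2\ge\frac14,$$
and (6) follows from the arithmetic-geometric mean inequality.

Let $\nu_s=\int_0^1Q_{s,t}\,dt$. This is a mixture of the laws $Q_x$ with $x\in[x_s,x_s+p]$. Let $\nu$ be the integral of $Q_u$ over all $u$ outside the cells. Integrate (6) over $y\in(2p,4p)$. The points $x\pm y$ avoid all cells, and their ranges for $s=1$ and $s=2$ are disjoint. Therefore $\nu\ge2p(\nu_1+\nu_2)$, and
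$$\nu_0=\frac{\nu-(p-2qw)(\nu_1+\nu_2)}{1-2p}$$
is a probability measure.

The modified triple of Step 2 can consequently be generated as follows.

- With probability $1-2p$, draw $B_i\sim\nu_0$ and set $\varphi_1=\varphi_2=0$.
- With probability $p$ for each $s\in\{1,2\}$, call the node a *candidate of class $s$*. Draw $t_i$ uniformly and $B_i\sim Q_{s,t_i}$. Independently draw $\sigma_i\in\{0,\pm1\}$, equal to each sign with probability $\varepsilon/2$. Set $\varphi_s=\sigma_iT(t_i)$ and $\varphi_{3-s}=0$.

**Step 4: the map.** Given $H$, generate the classes, the $t_i$ and the rows $B_i$ as in Step 3. This does not use the $\sigma_i$. If a class has more than $N$ candidates, output the empty graph. This has probability at most $2e^{-pn/3}$.

Otherwise, assign distinct rows of $H$ to the candidates of class 1 and distinct columns to those of class 2. For candidates $i,j$ of opposite classes, let $Y_{ij}$ be their entry of $H$ with probability $T(t_i)T(t_j)$. In all remaining cases draw $Y_{ij}\sim\text{Bernoulli}(\rho/2)$ afresh. Form $A$ as in Step 1.

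The hidden vectors of $\mathbb S_\delta$ now play the role of the $\sigma_i$, and $Y$ has the required conditional law. All row laws are exchangeable, and the probabilities of their row sums are explicit integrals of polynomials. So they can be sampled in polynomial time. ∎

**Lemma 3.** Let $N$ and $\varepsilon$ depend on $n$.

(a) If $\rho\delta^2N\varepsilon\log n\to0$, then $\operatorname{TV}(\mathbb S_\delta,\mathbb S_0)\to0$.

(b) If $\rho\delta^2(N\varepsilon^2+D)\to0$, then the projection of $d\mathbb S_\delta/d\mathbb S_0$ onto polynomials of degree at most $D$ has norm $1+o(1)$.

*Proof.* Let $\vartheta=\rho\delta^2/(2-\rho)\le\rho\delta^2$. The likelihood ratios for two choices $(\sigma,\tau)$ and $(\sigma',\tau')$ of the hidden vectors have inner product
$$\prod_{i,j}(1+\vartheta\sigma_i\sigma_i'\tau_j\tau_j')\le e^{\vartheta XX'},\qquad X=\langle\sigma,\sigma'\rangle,\quad X'=\langle\tau,\tau'\rangle .$$

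(a) By Markov's inequality, both supports have size at most $s=N\varepsilon\log n$ with probability at least $1-2/\log n$. Condition on such supports. Then $X$ and $X'$ are independent sums of at most $s$ fair signs, and
$$1+\chi^2\le\mathbb Ee^{\vartheta XX'}\le\mathbb Ee^{\vartheta^2sX'^2/2}\le(1-\vartheta^2s^2)^{-1/2}\to1 .$$
Convexity of total variation proves (a).

(b) Now take independent copies from the unconditioned prior. The squared norm of the projection is the expectation of the terms of degree at most $D$ in $\vartheta$ in the product above. Every monomial in the $\sigma_i\sigma_i'$ and $\tau_j\tau_j'$ has nonnegative mean. So the squared norm is at most $\sum_{l\le D}\vartheta^l(\mathbb EX^l)^2/l!$.

Bernstein's inequality gives $\|X\|_l\le C(\sqrt{lN\varepsilon^2}+l)$. The sum is therefore at most $\sum_{l\le D}\{C\vartheta(N\varepsilon^2+D)\}^l=1+o(1)$. ∎

### D. Proofs of Theorems 2 and 3

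*Upper bounds.* Apply Theorem 1. On $\mathcal H_\beta$ we have $\operatorname{osc}_g\le C\Delta^\beta$. The failure event adds at most $1/n$ to expected widths and risks. If $\Delta>1/10$, the bounds of Theorem 2 are trivial. This proves the upper bound in Theorem 2(i).

For coverage over $\mathcal H_\alpha$, take $\xi=2Rw^\alpha$.

- If $\alpha\ge1/2$, use $\mathcal C_0$.
- If $\alpha<1/2$, use $\mathcal C_1$ with $w=\Delta^{2/(1+2\alpha)}$. Then $\eta_1=w^\alpha=\Delta^{\beta_*(\alpha)}$.
- For polynomial time when $\alpha<1/2$, use $\mathcal C_2$ with $w=\Delta^{3/(2+2\alpha)}$. Then $\eta_2=w^\alpha=\Delta^{\beta_P(\alpha)}$.

In the last two cases $\Delta^2\le w\le\Delta$, as required.

For coverage over $\mathcal P_{\lambda^{-\omega}}$, use $\mathcal C_0$ with $\xi=20R\Delta$ if $\omega<1/2$. If $1/2<\omega<1$, use $\mathcal C_1$ or $\mathcal C_2$ with $w=\lambda^{-\omega}$ and $\xi=2Rw$. If $\omega\ge1$, report $[0,1]$.

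*From bands to tests.* Let $\mathcal C$ be honest at graphons $g$ and $g'$ with $|g(z_0)-g'(z_0)|=s>0$. Decide in favor of $g'$ when $g'(z_0)\in\mathcal C(z_0)$. Under $g'$ this errs with probability at most $\gamma$. Under $g$, an error means that $\mathcal C(z_0)$ misses $g(z_0)$ or has length at least $s$. Hence
$$\text{sum of error probabilities}\le2\gamma+\mathbb E_g|\mathcal C|/s .\tag{7}$$
In particular, $\operatorname{TV}(\mathbb P_g,\mathbb P_{g'})\to0$ forces $\mathbb E_g|\mathcal C|\ge cs$.

*Lower bounds.* Take $M=\lceil\log n\rceil$, so that $\ell\le C(\log n)^4$. Whenever $\ell w\le p$, the error in Lemma 2 tends to zero, because $\ell w\sqrt{2\lambda}<e^{-3}$ and $pn\ge\sqrt n/48$.

First use the tent with $w=\lambda^{-1/2}(\log n)^{-6}$ and $\delta=w^\beta$. Both $g_\delta$ and $g_{-\delta}$ lie in $\mathcal H_\beta$. Since $\mathbb S_\delta=\mathbb S_{-\delta}$, Lemma 2 gives $\operatorname{TV}(\mathbb P_{g_\delta},\mathbb P_{g_{-\delta}})\to0$. Their values at $z_0$ differ by $\delta/2$. The two-point method proves the lower bound in Theorem 2(i), and (7) gives
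$$W(\mathcal H_\alpha,\mathcal H_\beta)\ge c\lambda^{-\beta/2}(\log n)^{-6}.$$

Next, $N\varepsilon\le3n\ell w$. So Lemmas 2 and 3(a) show that
$$\lambda w\delta^2(\log n)^5\to0\quad\Longrightarrow\quad\operatorname{TV}(\mathbb P_{g_\delta},\mathbb P_{g_0})\to0.\tag{8}$$
Use the tent with
$$w=\min\{\lambda^{-1/2},\lambda^{-1/(1+2\alpha)}\}(\log n)^{-6},\qquad\delta=w^\alpha .$$
Then $g_\delta\in\mathcal H_\alpha$, $g_0\in\mathcal H_1$, and (8) applies. By (7),
$$W(\mathcal H_\alpha,\mathcal H_\beta)\ge c\lambda^{-\beta_*(\alpha)/2}(\log n)^{-6}.$$
This completes Theorem 2.

For Theorem 3 with $\omega<1/2$, use $W(\mathcal P_w,\mathcal H_1)\ge W(\mathcal H_1,\mathcal H_1)$. For $\omega>1/2$, use the indicator with $w=\lambda^{-\omega}$ and $\delta=\min\{1,(\lambda w)^{-1/2}\}(\log n)^{-3}$. Then $\ell w\le p$ for large $n$, and (7) and (8) give the claim. ∎

### E. Proof of Theorem 4

Take $w=\lambda^{-\omega}$ and $\delta=\lambda^{-h}$, where
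$$\omega>1/2,\qquad \omega+h>3/4,\qquad 0<h<e/2+\zeta .$$
For $\mathcal H_\alpha$, choose $\omega$ slightly above $3/(4+4\alpha)$, put $h=\alpha\omega$, and use the tent. For the piecewise class, $\omega$ is given; choose $h$ slightly above $(3/4-\omega)_+$ and use the indicator. In both cases $g_0,g_\delta\in\mathcal G$.

Fix a constant $M$ with $M\theta(\omega-1/2)>1$. Then $\Psi$ runs in polynomial time, and the error in Lemma 2 is $o(1)$.

Suppose $\mathbb E_{g_0}|\mathcal C|\le\lambda^{-e/2-\zeta}$ along a sequence of $n$. This width is $o(\delta)$. Composing $\Psi$ with the test in (7) gives a polynomial-time test of $\mathbb S_0$ against $\mathbb S_\delta$ with error sum at most $2\gamma+o(1)$.

*Part (ii).* We have
$$\rho\delta^2N\varepsilon^2\le C\lambda^{3/2}w^2\delta^2\to0,\qquad\rho\delta^2\lambda^h\to0 .$$
Apply Lemma 3(b) with $D=\lambda^h$.

*Part (i).* Now $\lambda=n$, $N\asymp\sqrt n$ and $\varepsilon\asymp n^{1/2-\omega}$. Since $2\gamma<1$, it suffices to reduce partite planted clique to $\mathbb S_0$ versus $\mathbb S_\delta$.

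Let $b$ be the largest power of two at most $n^h/\log n$. Let $r$ be the largest power of two at most $b/\varepsilon$, and put $K=\lceil(1+N/r)\log n\rceil$. Then $b$ divides $r$, and
$$r\asymp n^{h+\omega-1/2}/\log n\ge n^{1/4+c}.$$
Also $K\to\infty$ and $K\le n^{1/4}$. So the conjecture applies to instances with $2K$ parts of size $r$, and their size is polynomially related to $n$.

From such an instance, keep the $Kr\times Kr$ matrix of edges between the first $K$ parts and the last $K$ parts. Its entries are independent fair bits, except under the alternative on an all-ones submatrix $F\times F'$. Each of $F,F'$ has one index in each of its parts. Apply the following three steps.

**1) Gaussianize.** Let $\mu=1/(10\sqrt{\log n})$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $1/(2\mu)$. For large $n$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density.

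Replace each bit $i\in\{0,1\}$ by an independent draw from $f_i$. A fair bit becomes exactly $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(\mu,1)$ up to total variation $n^{-10}$. So, up to total error $o(1)$, we hold a matrix $X$ of standard Gaussian noise, with mean $\mu\mathbf 1_F\mathbf 1_{F'}^\top$ under the alternative.

**2) Rotate.** Let $O$ be block diagonal with normalized $b\times b$ Hadamard blocks, each lying inside one part. The noise in $OXO^\top$ is again standard Gaussian. No block contains two planted indices. So under the alternative the mean is $(\mu/b)\sigma\tau^\top$, where $\sigma,\tau\in\{0,\pm1\}^{Kr}$ each have exactly $Kb$ nonzero entries.

Replace every entry by its sign. Given $\sigma,\tau$, these signs are independent with means $\delta_1\sigma_i\tau_j$, where
$$\delta_1=2\Phi(\mu/b)-1\ge c\,n^{-h}\sqrt{\log n}\ge\delta .$$

**3) Subsample and thin.** Multiply the rows and columns by independent fair signs. Sample $N$ rows and $N$ columns without replacement, in random order.

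For a two-color urn with $Kr$ balls, $N$ draws with and without replacement differ by at most $4N/(Kr)=o(1)$ in total variation [23]. So, up to error $o(1)$, the hidden entries are i.i.d. and symmetric, and each is nonzero with probability $b/r\ge\varepsilon$.

Replace each row and each column by fresh fair signs, independently with probability $1-\varepsilon r/b$. Then replace each entry by a fresh fair sign with probability $1-\delta/\delta_1$. Finally, recode $\pm1$ as $1$ and $0$.

Under the null, the output has law exactly $\mathbb S_0$. Under the alternative, it is within $o(1)$ of $\mathbb S_\delta$ in total variation. The test constructed above therefore solves partite planted clique with error sum at most $2\gamma+o(1)$, which contradicts the conjecture. ∎
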